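# Exact Hidden Quadrilateral Models of Strongly Mixing Markov Random Fields and of the Noncritical Planar Ising Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A quadrilateral Markov random field (QMRF) is causal from all four corners of an image, so its likelihood and entropy have closed forms. It was proposed as a substitute for the noncausal Markov random field (MRF). This paper asks when the substitution can be made exact by hiding the labels. Every stationary, finite-valued, finite-range MRF on the square lattice with exponential strong spatial mixing is shown to be, exactly in law, a pixelwise function of a stationary QMRF with two causal neighbors. The labels range over a countable set and have finite entropy. The spatial entropy of the QMRF can be brought arbitrarily close to that of the MRF. The same is proved for every Gibbs state of the planar ferromagnetic Potts model away from its transition temperature, including the ordered phases. For the planar ferromagnetic Ising model in an arbitrary constant field, such a representation exists if and only if the model is not at its critical point. In zero field, finitely many labels suffice only at infinite temperature.**

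***Index Terms*—Hidden Markov model, image spatial entropy, Ising model, Markov mesh, quadrilateral Markov random field (QMRF), spatial mixing.**

## I. INTRODUCTION

Markov random fields describe an image by local interactions, without giving its pixels an order. The price is a partition function, which obstructs the computation of likelihoods and entropies. Causal models avoid the partition function but single out a direction of scan. Razlighi, Kehtarnavaz, and Nosratinia [1] argued that a causal model of an MRF ought to be causal from all four corners at once. They called such a model a QMRF and expressed its entropy through distributions of pairs of sites. Their proposal raises a basic question: which MRFs can a QMRF actually reproduce?

Earlier work approaches this question from two sides. On one side, special fields are built to be causal. These include Markov meshes [2], Pickard fields [3], mutually compatible Gibbs fields [4], and consistent polygonal fields, which can be scanned in several directions [5], [6]. Their parameters obey algebraic constraints that a prescribed MRF will usually violate. On the other side, a prescribed MRF is generated exactly from independent variables by coupling from the past [7]–[10]. Each pixel then searches a random neighborhood, and no causal recursion results.

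This paper joins the two approaches by allowing the QMRF to be hidden. The observed pixel is a fixed function of the label at the same site. Three results are obtained.

1. Every strongly mixing MRF on $\mathbb Z^2$, as defined in Section II-A, is exactly such a function of a stationary QMRF with countably many labels and finite label entropy. The pair formula of [1], applied to suitably chosen labels, gives the entropy of the MRF to any prescribed accuracy.
2. The same holds for all Gibbs states of the planar ferromagnetic Potts model away from the transition temperature. This includes the ordered phases, where boundary conditions are never forgotten and no finitary coding exists [8], [10].
3. For the planar ferromagnetic Ising model, the critical point is the only obstruction. No QMRF with countably many labels represents the critical model. In zero field, no QMRF with finitely many labels represents the model at any finite temperature.

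Section II reviews the models and introduces box codes, a general source of QMRFs. Section III constructs box codes for strongly mixing fields, and Section IV controls their entropy. The Potts and Ising models are treated in Section V. Section VI concludes, and the Appendix proves three lemmas.

## II. HIDDEN QUADRILATERAL MARKOV RANDOM FIELD

Distances are taken in the maximum norm $|\cdot|$. Unless stated otherwise, a set is *connected* if it is connected by steps of length one in this norm. The *block* of side $M$ with *index* $z\in\mathbb Z^2$ is $Mz+\{0,\dots,M-1\}^2$. Observed fields take values in a finite set $A$. The spatial entropy $h(X)$ of a stationary field is the limit of its entropy per site on large squares.

### A. Strongly Mixing Markov Random Field

Let $Z$ be a stationary MRF of finite range $\rho$. A configuration is *admissible* if all its finite patterns have positive probability. For finite $\Lambda$ and admissible $x$, let $\gamma_\Lambda(\cdot\mid x)$ be the law of $Z_\Lambda$ given that $Z=x$ at the sites outside $\Lambda$ within distance $\rho$ of it.

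Exponential strong spatial mixing means that there are $c_1,c_2>0$ with

$$\big|\gamma_\Lambda(Z_v=a\mid x)-\gamma_\Lambda(Z_v=a\mid x')\big|\le c_1e^{-c_2r}\tag{1}$$

whenever $v\in\Lambda$, $a\in A$, and $x,x'$ agree at all sites outside $\Lambda$ within distance $r$ of $v$. We call $Z$ *strongly mixing* if (1) holds for $Z$, or for the field formed by its blocks of some fixed side. Forbidden patterns are allowed.

For finite-range, translation-invariant interactions on $\mathbb Z^2$ without forbidden patterns, it suffices that the influence of the entire boundary decay exponentially into the interior. This is the theorem of Martinelli, Olivieri, and Schonmann [12] that weak mixing implies strong mixing on unions of large blocks.

### B. Quadrilateral Markov Random Field

Let $\Lambda$ be a finite rectangle, and let $(s_1,s_2)\in\{\pm1\}^2$ specify a corner. Following [2], the *predecessors* of $v\in\Lambda$ are the sites $u\in\Lambda$ with $s_1(u_1-v_1)<0$ or $s_2(u_2-v_2)<0$. Its *parents* are those of $v-s_1e_1$ and $v-s_2e_2$ that belong to $\Lambda$.

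*Definition 1:* A stationary field $Y$ on $\mathbb Z^2$ with a countable label set is a *QMRF* if, for every finite rectangle and each of its four corners, every label is conditionally independent of its predecessors given its parents. It is a *realization* of $X$ if $(\varphi(Y_v))_{v\in\mathbb Z^2}$ has the law of $X$ for some function $\varphi$.

This is the model of [1] with neighboring size two, imposed on every rectangle. A realization generates the restriction of $X$ to any rectangle in a single pass from any corner. Rectangles of height one show that each row of $Y$ is a Markov chain.

Suppose that $H(Y_0)<\infty$, and let $Y_l,Y_u$ be the left and upper neighbors of $Y_0$. The chain rule from the upper-left corner gives $h(Y)=H(Y_0\mid Y_l,Y_u)$. Starting from the opposite corner of a $2\times2$ square shows that $Y_l$ and $Y_u$ are independent given $Y_0$. Hence

$$h(Y)=H(Y_0,Y_l)+H(Y_0,Y_u)-H(Y_0)-H(Y_l,Y_u).\tag{2}$$

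Averaged over the two diagonals, this is the entropy formula of [1], taken per pixel.

### C. Codings From Independent Variables

Spinka [10], extending [8] and [9], proved that exponential strong spatial mixing yields a finitary coding with exponential tails. This is the closest earlier result to Theorem 2 below. It does not supply the conditional independences of Definition 1, because searches begun on opposite sides of a site can meet without that site recording their meeting.

A different scheme scatters independent random sets and lets each pixel see only the sets that cover it. The dead leaves model [13] is of this kind. So are the Poisson representable processes of Forsström, Gantert, and Steif [11], where the observed field is the union of the sets. They relate random intervals to renewal processes, and show that certain Ising models are not such unions. The next model uses rectangles carrying data and an arbitrary decoding function.

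### D. Box Code

*Definition 2:* *Box variables* are independent variables $W_{z,n}$, with $z\in\mathbb Z^2$ and $n\ge0$, whose laws depend only on $n$. For some integer $K\ge2$ and some $\tau>0$, they must satisfy two conditions:

- $W_{z,n}$ takes at most $K^{(n+1)^2}$ values, one of which is called blank;
- $P(W_{z,n}\text{ is not blank})\le Ke^{-\tau n}$.

The *view* of $z$ is

$$\mathcal V_z=\big(W_{z+u,n}:\ n\ge0,\ |u|\le K(n+1)\big).$$

A *box code* for $X$ consists of box variables, a side $M$, and a decoder $f$ such that placing the pattern $f(\mathcal V_z)$ in block $z$, for every $z$, produces a field with the law of $X$.

Almost surely a view has finitely many nonblank entries. Views therefore range over a countable set, and we take $f$ to be defined on all of it.

Merging $p\times p$ groups of blocks, and their variables at each level $n$, preserves Definition 2 with a larger $K$. A decoder that depends periodically on $z$ thus also gives a box code.

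Conditioning on whether $W_{0,n}$ is blank shows that

$$H(W_{0,n})=O(e^{-\tau n/2}).\tag{3}$$

*Theorem 1:* A stationary field with a box code has a realization $Y$ satisfying

$$H(Y_0)<\infty,\qquad h(Y)\le M^{-2}\sum_{n\ge0}H(W_{0,n}).\tag{4}$$

*Proof:* Let $\theta$ be uniform on $\{0,\dots,M-1\}^2$ and independent of the box variables. Let $Y_v$ consist of the position of $v+\theta$ in its block and the view of that block. Then $Y$ is stationary, and $Y_v$ determines the decoded pixel $X_{v+\theta}$. This shifted field has the law of $X$.

Given $\theta$, each box variable is visible on a rectangle of sites, and $Y_v$ lists the variables visible at $v$. If a rectangle contains $v$ and a predecessor $u$ with $s_i(u_i-v_i)<0$, it contains the parent $v-s_ie_i$. Every variable visible at $v$ is therefore either visible at a parent or visible at no predecessor. Variables of the second kind are independent of the predecessors given $\theta$. Moreover, a site with a predecessor has a parent, whose label determines $\theta$. The conditional law of $Y_v$ consequently depends only on its parents, for each of the four corners.

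A view contains $O((n+1)^2)$ variables of level $n$, so (3) gives $H(Y_0)<\infty$. The labels on a square of side $J$ are determined by $\theta$ and at most $(J/M+2K(n+1)+3)^2$ variables of each level $n$. Summing their entropies, dividing by $J^2$, and using (3) proves (4). ∎

## III. REALIZATION OF STRONGLY MIXING FIELDS

The construction runs a local dynamics from the infinite past and confines its failures to clusters of independent flags. These clusters are then generated by box variables. Three lemmas carry out these steps, and their proofs are in the Appendix.

The first lemma is a variant of the coalescing dynamics of [9] and [10]. It splits off the common part of a family of conditional laws, a device also used in [14].

*Lemma 1:* Let $Z$ be a strongly mixing MRF. For a sequence of even block sides $\ell\to\infty$, there are finite-valued i.i.d. variables $\omega=(\omega_z)$, a map $x\mapsto\Phi(x,\omega)$ on admissible configurations that commutes with block translations, and events $G_z$, with the following properties.

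(a) If $\omega$ is independent of $Z$, then $\Phi(Z,\omega)$ has the law of $Z$.

(b) On block $z$, the output depends only on $x$ and $\omega$ in the blocks $y$ with $|y-z|\le1$.

(c) The $G_z$ are translates of an event $G_0$ determined by $(\omega_y)_{|y|\le1}$, and $P(G_0)\to1$ as $\ell\to\infty$.

(d) On $G_z$, the output within distance $\ell/2$ of block $z$ is a function of $(\omega_y)_{|y-z|\le1}$ alone.

The second lemma replaces rare dependent events by independent flags. It is a local version of domination by product measures [15], obtained with the "dangerous variables" of Beck [16].

*Lemma 2:* Let $(\omega_z)_{z\in\mathbb Z^2}$ be finite-valued and i.i.d., and let $0<\delta<1$. Let $B_z$ be the translates of an event $B_0$ determined by $(\omega_y)_{|y|\le1}$, with $P(B_0)<(\delta/9)^9$.

Then $\omega$ can be generated from i.i.d. Bernoulli$(\delta)$ variables $\xi_z$ and an independent finite-valued i.i.d. family $U_z$, by a rule that commutes with translations by $3\mathbb Z^2$, so that:

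- $\omega_z$ depends only on $(\xi,U)$ within distance 16 of $z$;
- if $B_z$ occurs, then $\xi_y=1$ for some $y$ with $|y-z|\le1$.

For the third lemma, put $\mathbb G=\mathbb Z^2\times\{0,1,2,\dots\}$ and call the last coordinate the *layer*. Flag the points of $\mathbb G$ independently with probability $\delta$. Let $(U_g)_{g\in\mathbb G}$ be finite-valued, i.i.d., and independent of the flags.

Join two flags if their distance is at most 40, and call the resulting components *clusters*. For $C\subset\mathbb G$, let $C^+$ be its 40-neighborhood in $\mathbb G$. The *shadow* of $C$ is the smallest rectangle of $\mathbb Z^2$ containing the projection of $C^+$.

The *record* of $z\in\mathbb Z^2$ consists of the following data, written in coordinates relative to $z$:

- every cluster $C$ that meets layer 0 and has $z$ in its shadow, together with $U$ on $C^+$;
- the values $U_{(y,0)}$ for $|y-z|\le40$.

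*Lemma 3:* There is an absolute constant $\delta>0$ for which all clusters are almost surely finite and the following holds. For every finite-valued law of $U_g$, there are box variables and a function $f$ such that $(f(\mathcal V_z))_z$ has the law of the process of records.

This is the main step. A large cluster normally arises from many separate flags, and nothing announces it to distant sites. In the proof, each possible cluster is instead proposed by a single rare variable. An auxiliary test rejects conflicting proposals. Its acceptance probabilities are arranged so that the survivors have exactly the law of the original clusters.

*Theorem 2:* Let $Z$ be a strongly mixing MRF.

(a) $Z$ has a box code, and hence a realization with finite label entropy.

(b) For each even $\ell$, let $F_\ell$ be an event determined by $Z$ within distance $\ell/2$ of block 0 of side $\ell$. Suppose that $P(F_\ell)\to0$. Call an index *marked* if the corresponding translate of $F_\ell$ occurs.

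For some $\ell$, the field $Z$ can be coupled with box variables so that $\mathcal V_z$ determines a finite set of indices $I_z$ and the values of $Z$ on those blocks. The rule commutes with translations of indices by $3\mathbb Z^2$. The set $I_z$ contains all indices within distance 2 of $z$. It also contains all indices within distance 2 of any connected set of marked indices whose bounding rectangle contains $z$.

*Proof:* Part (a) follows from (b) with $F_\ell$ empty, the remark on periodic decoders, and Theorem 1. We prove (b).

Take $\delta$ from Lemma 3. Choose $\ell$ in Lemma 1 so that

$$P(G_0^c)+P(F_\ell)<(\delta/9)^9.$$

Let $B_z$ be the event that $G_z$ fails, or that $G_z$ holds and $z$ is marked in the output of $\Phi$. By Lemma 1(c) and (d), this event is determined by $(\omega_y)_{|y-z|\le1}$. By Lemma 1(a), its probability is below $(\delta/9)^9$.

Apply Lemma 2 independently in every layer $t$ of $\mathbb G$. This gives noise $\omega^t$, generated from the flags $\xi$ and the variables $U$ of that layer. By Lemma 1(a) and Kolmogorov's extension theorem, there are fields $Z^t$ on the same probability space, each distributed as $Z$, such that

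$$Z^t=\Phi(Z^{t+1},\omega^t),\qquad t\ge0.\tag{5}$$

We identify $Z$ with $Z^0$.

Call $(y,t)$ *bad* if $B_y$ occurs for $\omega^t$. If it is not bad, then $Z^t$ on block $y$ is determined by $\omega^t$ within distance 1 of $y$. If it is bad, we also need $Z^{t+1}$ on the nine blocks $y'$ with $|y'-y|\le1$.

Suppose that $(y,0)$ is bad, and follow this recursion. The bad points encountered form a connected set, and each has a flag within distance 1 in its own layer. All these flags lie in a single cluster $C$, which meets layer 0. Since $C$ is finite, the recursion ends. It visits points within distance 2 of $C$ and uses $\omega$ within distance 3. It therefore uses $(\xi,U)$ only within distance 19 of $C$. The flags in $C^+$ are exactly the points of $C$, so $C$ and $U|_{C^+}$ determine $Z^0$ on block $y$.

Let $I_z$ consist of the indices $y$ for which $(y,0)$ lies within distance 3 of $(z,0)$ or of a cluster in the record of $z$. Every flag of layer 0 within distance 40 of $(z,0)$ belongs to a recorded cluster. For $y\in I_z$, the record thus determines $(\xi,U)$ in layer 0 within distance 17 of $(y,0)$.

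These data decide whether $(y,0)$ is bad, and they determine $Z^0$ on block $y$ if it is not. If it is bad, it has a neighboring flag within distance 4 of $(z,0)$ or of a recorded cluster. The cluster of that flag is then recorded, and the preceding recursion determines the block. Hence the record determines $Z^0$ on all blocks of $I_z$.

Now let $\Gamma$ be a connected set of marked indices. All points of $\Gamma\times\{0\}$ are bad, so they lie within distance 1 of a single cluster meeting layer 0. The shadow of that cluster contains the bounding rectangle of $\Gamma$. If this rectangle contains $z$, the cluster is recorded, and $I_z$ contains the 2-neighborhood of $\Gamma$.

Finally, Lemma 3 allows the records to be generated from views. Each record is finite, as that construction shows, and so is $I_z$. ∎

## IV. IMAGE SPATIAL ENTROPY

The labels constructed above contain much randomness that does not affect the image. The next theorem removes all but an arbitrarily small amount per pixel, while keeping the law of the image exact.

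*Theorem 3:* Let $X$ be a stationary finite-valued field with a box code. For every $\varepsilon>0$, it has a realization $Y$ with $H(Y_0)<\infty$ and

$$0\le H(Y_0,Y_l)+H(Y_0,Y_u)-H(Y_0)-H(Y_l,Y_u)-h(X)\le\varepsilon.\tag{6}$$

The same holds for finite mixtures of such fields.

*Proof:* Every realization satisfies $h(Y)\ge h(X)$. By (2) and Theorem 1, it suffices to find a box code for which the upper bound in (4) is at most $h(X)+\varepsilon$.

Start with any box code and an integer $R>4K$. Partition the indices into square *cells* of side $R^2$. Call $W_{z,n}$ *small* if $n<R$ and *large* otherwise. Small variables are visible only within distance $KR$. Let $N_s$ be the collection of small variables with $z$ in cell $s$. The logarithm of its number of values is at most $R^7\log K$.

A nonblank large variable *touches* a cell if it belongs to the view of an index in that cell. Enlarge every such variable by attaching a fresh independent copy of $N_s$ for each cell $s$ that it touches. Denote the result by $\widetilde W_{z,n}$. Give each cell an independent default copy $N_s^0$ as well.

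If $s$ is touched, use the copy attached to the touching variable with the lexicographically largest $(n,z)$. There are almost surely finitely many candidates. Otherwise use $N_s^0$. Conditionally on the original large variables, the selected copies are independent and have the required law. The original decoder therefore still produces $X$.

The *rim* of a cell consists of its indices within distance $2KR$ of its complement. Its *core* consists of those at distance greater than $KR$ from the complement. Let $D_s$ contain two items: the part of $N_s^0$ on the rim, and the outputs on the core computed from $N_s^0$ with all large variables blank.

Define a new code whose blocks are the cells. Its level-0 variable is $D_s$. For $n\ge R$, its level-$n$ variable is $(\widetilde W_{z,n})_{z\in s}$. The remaining levels are blank. A variable of level $n$ touches at most $(2K(n+1)+1)^2$ cells, so Definition 2 holds with a larger constant.

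Take that constant large enough for the view of $s$ to contain $D_{s'}$ and all variables touching $s'$, for $s'=s$ and its eight neighbors. The view then determines the selected small variables on all nine rims.

If $s$ is touched, the view also determines all of $N_s$, and hence every old view in $s$. If $s$ is not touched, the core outputs stored in $D_s$ are correct, and every other index of $s$ sees small variables only on the rims. In either case, the new view determines $X$ on the cell.

It remains to estimate entropy. A cell contains $R^4M^2$ pixels. By (3), the large levels contribute at most

$$M^{-2}\sum_{n\ge R}\Big[H(W_{0,n})+Ke^{-\tau n}(2K(n+1)+1)^2R^7\log K\Big]$$

per pixel. This tends to zero as $R\to\infty$.

The probability $p_R$ that a cell is touched also tends to zero. On the complementary event, the stored core outputs agree with $X$. Writing $X_s$ for the image on the cell, we obtain

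$$H(D_s)\le 8KR^3\sum_nH(W_{0,n})+H(X_s)+\log2+p_RR^4M^2\log|A|.$$

After division by $R^4M^2$, the right side tends to $h(X)$. This proves (6).

For a finite mixture, choose a component at random, use its realization, and append the number of the component to every label. Every parent reveals this number, so Definition 1 still holds. The label entropy remains finite, and spatial entropy is affine under finite mixtures. ∎

*Corollary 1:* Every strongly mixing MRF has, for every $\varepsilon>0$, a realization with finite label entropy satisfying (6).

## V. APPLICATION TO THE POTTS AND ISING MODELS

The ferromagnetic $q$-state Potts model on $\mathbb Z^2$ has weights $\exp(\beta\sum\mathbf 1\{\sigma_u=\sigma_v\})$, where the sum is over horizontal and vertical neighbors, $q\ge2$, and $\beta\ge0$. Its transition point is $\beta_c=\log(1+\sqrt q)$ [17]. The Ising model is the case $q=2$, with spins $\pm1$. An external field $b$ adds the factor $\exp(b\sum\sigma_v)$.

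*1) Potts Model:* We use the following published facts.

- For $\beta<\beta_c$, the Gibbs state is unique and strongly mixing. This follows from [18] and [12], as explained in the proof of [10, Corollary 1.5]. Connection probabilities in the associated random-cluster model decay exponentially [17].
- For $\beta>\beta_c$, every Gibbs state is a mixture of $q$ stationary pure phases [19].
- The pure phases have the following description by duality and the Edwards–Sokal coupling [20, Chs. 4 and 6]. Define $\beta^*<\beta_c$ by $(e^\beta-1)(e^{\beta^*}-1)=q$. Sample the Potts state $\sigma^*$ at $\beta^*$ on the dual lattice, and open each dual edge with equal endpoints independently with probability $1-e^{-\beta^*}$. Open a primal edge exactly when its dual edge is closed. Give the finite primal components independent uniform colors, and all other sites color $i$. The result is the $i$th pure phase.

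*Theorem 4:* For $q\ge2$ and $\beta\ne\beta_c$, every Gibbs state of the planar ferromagnetic Potts model has, for every $\varepsilon>0$, a realization with finite label entropy satisfying (6).

*Proof:* Corollary 1 covers $\beta<\beta_c$. For $\beta>\beta_c$, Theorem 3 reduces the problem to constructing a box code for the $i$th pure phase.

Identify the dual vertex $u+(1/2,1/2)$ with $u$. Let $Z_u$ consist of $\sigma_u^*$, the two coins for the dual edges leaving it in the positive directions, and an independent uniform color $\chi_u$. This is a strongly mixing MRF. Color each finite primal component by $\chi_u$, where $u$ is its lexicographically first site, and give all other sites color $i$. This produces the required phase.

Let $F_\ell$ be the event that a dual vertex in block 0 is joined by an open path to a vertex at distance $\ell/2$ from it. Exponential decay gives $P(F_\ell)\to0$, so Theorem 2(b) applies.

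Fix a site $v$ in block $z$, and consider any open dual circuit surrounding $v$. If its diameter is less than $\ell$, it lies in blocks with indices within distance 1 of $z$. Otherwise, every vertex of the circuit has another at distance at least $\ell/2$. All blocks visited by the circuit are then marked, and their indices form a connected set whose bounding rectangle contains $z$.

In both cases, the circuit and all sites within distance 1 of it lie in blocks of $I_z$. Thus $\mathcal V_z$ determines all open dual circuits surrounding $v$, together with $\chi$ next to them.

By planar duality, the primal component of $v$ is infinite exactly when there is no such circuit. In that case $v$ has color $i$.

Suppose instead that the component is finite, with first site $u$. Every open dual circuit surrounding $v$ encloses the whole component, so its first enclosed site is at most $u$. For the outer boundary circuit of the component, the first enclosed site is $u$ itself. Therefore $u$ is the largest of the first enclosed sites of these circuits. It lies next to the outer boundary circuit, so $\mathcal V_z$ determines $\chi_u$.

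The color of every site in block $z$ is now a function of $\mathcal V_z$ and $z$ modulo 3. This gives a box code. ∎

*2) Ising Model:* Here the existence question has a complete answer.

*Theorem 5:* Let $X$ be any Gibbs state of the planar ferromagnetic Ising model, with $\beta\ge0$ and $b\in\mathbb R$.

(a) If $(\beta,b)\ne(\beta_c,0)$, then for every $\varepsilon>0$ there is a realization with finite label entropy satisfying (6).

(b) If $(\beta,b)=(\beta_c,0)$, there is no realization, even with infinite label entropy.

(c) If $b=0$, a realization with finitely many labels exists if and only if $\beta=0$.

*Proof:* For $b\ne0$, the Gibbs state is unique and strongly mixing at every temperature [21], [12]. Part (a) therefore follows from Corollary 1 and Theorem 4.

For the other parts, let $b=0$. Write $\sigma_n=X_{(n,0)}$ and $g(n)=E\sigma_0\sigma_n$. Wu's asymptotics [22], [23] state that $g(n)$ is bounded above and below by positive multiples of $(1+|n|)^{-1/4}$ at $\beta_c$. For $0<\beta\ne\beta_c$, they give

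$$g(n)-g(\infty)\sim c\,n^{-\kappa}\lambda^n,\qquad c>0,\quad0<\lambda<1,\tag{7}$$

with $\kappa=1/2$ for $\beta<\beta_c$ and $\kappa=2$ for $\beta>\beta_c$. By spin-flip symmetry, $g$ is the same in all Gibbs states.

To prove (b), let $\pi$ be the joint law of $(\sigma_n)_{n<0}$ and $(\sigma_n)_{n>0}$, with marginals $\pi^-$ and $\pi^+$. In a realization, the two half-rows are independent given $Y_0$. Thus

$$\pi=\sum_yP(Y_0=y)\,\pi_y^-\otimes\pi_y^+,$$

where $\pi_y^\pm$ are the conditional laws given $Y_0=y$. The sum is countable, and $\pi_y^\pm\ll\pi^\pm$ whenever $P(Y_0=y)>0$. It follows that

$$\pi\ll\pi^-\otimes\pi^+.\tag{8}$$

We show that (8) fails at the critical point. Put

$$S_k^\pm=2^{-7k/8}\sum_{2^k\le n<2^{k+1}}\sigma_{\pm n},\qquad Q_J=\frac1J\sum_{k=1}^JS_k^+S_k^-.$$

The lower bound on $g$ gives $ES_k^+S_k^-\ge c_3>0$. The upper bound shows that the sum of $g$ over any $2^k$ distinct integers is $O(2^{3k/4})$. Hence, for any choice of the two signs,

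$$0\le ES_j^\pm S_k^\pm\le c_4\,2^{-|j-k|/8}.\tag{9}$$

Lebowitz's inequality [24] bounds a four-spin expectation in this state by the sum, over the three pairings, of the products of two-spin expectations. Consequently,

$$\operatorname{Cov}(S_j^+S_j^-,S_k^+S_k^-)\le ES_j^+S_k^+\,ES_j^-S_k^-+ES_j^+S_k^-\,ES_j^-S_k^+\le2c_4^2\,2^{-|j-k|/4}.$$

Under $\pi$, the variable $Q_J$ therefore has mean at least $c_3$ and variance $O(1/J)$. Under $\pi^-\otimes\pi^+$, its second moment is

$$J^{-2}\sum_{j,k}ES_j^+S_k^+\,ES_j^-S_k^-=O(1/J)$$

by (9). The probability of $\{Q_J>c_3/2\}$ thus tends to one under $\pi$ and to zero under the product law. This contradicts (8).

To prove (c), note that the field at $\beta=0$ is i.i.d. and realizes itself, while $\beta_c$ is excluded by (b). For any other $\beta$, suppose that there is a realization with finitely many labels. Its rows are finite stationary Markov chains, so $g(n)$ satisfies a linear recurrence with constant coefficients.

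The sequence $\lambda^{-n}(g(n)-g(\infty))$ then has a rational generating function. It tends to zero by (7), so that function has no pole in the closed unit disk. The sequence must therefore decay exponentially. But (7) makes it asymptotic to $cn^{-\kappa}$, a contradiction. ∎

## VI. CONCLUSION

With hidden labels, the four-corner causality proposed in [1] is compatible with the exact law of every strongly mixing planar MRF and every noncritical planar ferromagnetic Potts state. The excess entropy per pixel can be made arbitrarily small. For the Ising model, the existence of such a representation fails precisely at the critical point.

These are existence results, and the constants in the construction are very large. Formula (6) concerns pairs of hidden labels, so it does not justify applying (2) to observed gray-level histograms. It remains open here whether $\varepsilon$ can be taken to be zero, and what happens at the transition point of the Potts model for $q\ge3$.

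## APPENDIX

*Proof of Lemma 1:* After passing to blocks, we may assume that (1) holds for $Z$ itself. Ungrouping the blocks afterward only multiplies $\ell$ by a constant.

Fix a large integer $r$, and put

$$m=2r+\rho+1,\qquad\ell=2m^3,\qquad\eta=|A|c_1e^{-c_2r}.$$

Order the $m^2$ classes of sites modulo $m$, and process them in that order. For a site $v$, let $\Lambda_v$ be the ball of radius $r$ about $v$ with the sites of earlier classes removed. When the class of $v$ is processed, resample $\Lambda_v$ from $\gamma_{\Lambda_v}(\cdot\mid x)$, where $x$ is the current configuration.

Each update preserves admissibility and the law of $Z$. The sets belonging to one class are more than $\rho$ apart, so their updates can be made simultaneously. This proves (a). Each stage has range at most $m$, so the whole sweep has range at most $m^3$. This proves (b).

We now specify the update. Let $\mu_*(a)$ be the minimum of $\gamma_{\Lambda_v}(Z_v=a\mid x')$ over all admissible $x'$ agreeing with $x$ on the earlier-class sites within distance $r$ of $v$. By (1),

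$$\sum_a\mu_*(a)\ge1-\eta.$$

Divide $[0,1]$ into intervals of lengths $\mu_*(a)$, followed by intervals of lengths $\gamma_{\Lambda_v}(Z_v=a\mid x)-\mu_*(a)$. A uniform variable $\zeta_v$ selects the new value at $v$ from these intervals. A second uniform variable fills the rest of $\Lambda_v$ conditionally on that value.

Only finitely many local update maps arise. We retain only the map and the indicator of $\{\zeta_v\le1-\eta\}$, and let $\omega_z$ collect these data over block $z$.

The value at $v$ never changes after its own stage. If $\zeta_v\le1-\eta$, it depends only on the noise at $v$ and the final values at earlier-class sites within distance $r$. By induction on the class, the final value at $v$ is a function of the noise within distance $rm^2\le\ell/2$, provided that $\zeta_u\le1-\eta$ throughout that region.

Let $G_z$ be the event that $\zeta_u\le1-\eta$ on all nine blocks within distance 1 of $z$. Then (d) holds, and $P(G_z^c)\le9\ell^2\eta\to0$ gives (c). ∎

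*Proof of Lemma 2:* Order the nine classes of $\mathbb Z^2$ modulo 3. Let $p_z^j$ be the conditional probability of $B_z$ given $\omega$ on the first $j$ classes. Thus $p_z^0=P(B_0)$ and $p_z^9=\mathbf 1_{B_z}$.

Each $3\times3$ square contains exactly one site of each class. For $y$ in class $j$, call a value of $\omega_y$ *dangerous* if it makes

$$p_z^j>(9/\delta)\,p_z^{j-1}$$

for some $z$ with $|z-y|\le1$. The set of dangerous values depends only on earlier-class variables within distance 2 of $y$. Averaging $p_z^j$ over $\omega_y$ gives $p_z^{j-1}$. Markov's inequality and a union bound therefore show that the dangerous values have conditional probability at most $\delta$.

Given the earlier classes, we can accordingly write the law of $\omega_y$ as $(1-\delta)\nu_0+\delta\nu_1$. Here $\nu_0$ is its law conditioned on not being dangerous, and $\nu_1$ is a probability law. Use independent randomness $U_y$ to sample from $\nu_{\xi_y}$. Only finitely many such laws occur, so a single finite-valued distribution for $U_y$ suffices.

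At each stage, the new variables are conditionally independent with the original law. Thus $\omega$ has the required product law. Each of the eight stages after the first increases the dependence range by at most 2.

If there is no flag within distance 1 of $z$, none of the nine values there is dangerous. Hence

$$\mathbf 1_{B_z}=p_z^9\le(9/\delta)^9P(B_0)<1,$$

and $B_z$ does not occur. ∎

*Proof of Lemma 3:* A *shape* is a finite subset of $\mathbb G$ that meets layer 0 and is connected by steps of length at most 40. Its *anchor* is its lexicographically first point in layer 0, identified with a point of $\mathbb Z^2$. There is an absolute constant $d$ such that at most $d^n$ shapes of size $n$ have a given anchor. We also take $d^n$ to bound the number of 40-connected sets of size $n$ containing any given point.

Let $C^\circ$ be the 20-neighborhood of a shape $C$ in $\mathbb G$. It is connected and has at most $41^3|C|$ points. Two shapes are more than 40 apart exactly when these neighborhoods are disjoint. Define

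$$\alpha_C=\Big(\frac{\delta}{1-\delta}\Big)^{|C|}\,2^{27|C^\circ|}.\tag{10}$$

Choose $\delta$ so small that $d\,2^{27\cdot41^3}\delta/(1-\delta)\le e^{-1}$. Then $d\delta<1$, so all clusters are almost surely finite. Also, the $\alpha_C$ with a given anchor and size $n$ sum to at most $e^{-n}$.

*Step 1: Proposals and acceptance.* Independently for every $z$ and $n\ge1$, propose at most one shape with anchor $z$ and size $n$. Choose each such shape $C$ with probability $\alpha_C$.

Independently of the proposals, take i.i.d. triples $N_g=(U_g,T_g,\xi'_g)$ with independent components. The tag $T_g$ is uniform on $\{0,1\}^{27}$, and $\xi'_g$ is Bernoulli$(\delta)$.

Let $E_C$ be the event that, at every $g\in C^\circ$, the tag consists of the bit $\mathbf 1\{g\in C\}$ followed by the 26 bits $\mathbf 1\{g+e\in C^\circ\}$, $|e|=1$. Then

$$P(E_C)=2^{-27|C^\circ|}.$$

These events are independent for shapes whose sets $C^\circ$ are disjoint.

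They are mutually exclusive for distinct shapes $C_1,C_2$ whose 20-neighborhoods intersect. Indeed, suppose that both events occur. At each common point, the tag forces $C_1^\circ$ and $C_2^\circ$ to contain the same neighbors. Connectedness gives $C_1^\circ=C_2^\circ$, and the first bits then give $C_1=C_2$. Families of events that are either independent or exclusive also appear in Shearer's work [25].

*Accept* $C$ if it is proposed, $E_C$ occurs, and $\xi'=0$ on $C^+$.

*Step 2: The accepted shapes have the correct law.* Let $C_1,\dots,C_k$ be shapes at mutual distances greater than 40. Their anchors are distinct, so their proposals are independent. Put $n=\sum_i|C_i|$ and $w=|\bigcup_iC_i^+|$. By (10), the probability that all are accepted is

$$\prod_i\big(\alpha_{C_i}2^{-27|C_i^\circ|}\big)\,(1-\delta)^w=\delta^n(1-\delta)^{w-n}.\tag{11}$$

The right side is exactly the probability that all $C_i$ are clusters of independent Bernoulli$(\delta)$ flags. If two distinct shapes in the list are within distance 40, both probabilities vanish.

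By inclusion–exclusion, the family of accepted shapes has the same law as the family of clusters meeting layer 0. Both families are independent of $U$. They therefore give the same law for the process of records.

*Step 3: Making the tests visible.* Attach to each proposed shape $C$ its own fresh i.i.d. copy of $(N_g)_{g\in C^+}$. Rank proposals lexicographically by size and then anchor. This order is invariant under translations. By the Borel–Cantelli lemma, each point lies in $C^+$ for only finitely many proposals.

Define $N_g$ to be the value attached to the highest-ranked proposal with $g\in C^+$. If there is none, use an independent default value. Conditionally on the proposals, the selected values are distinct members of an i.i.d. family. Thus $N$ is i.i.d. and independent of the proposals, as Step 1 requires.

For $n\ge1$, let $W_{z,n}$ be the proposal at $(z,n)$ with its attached copy, written relative to $z$. It is blank if there is no proposal. Let $W_{z,0}$ be the default value at $(z,0)$. The number of values is at most exponential in $n$, and the probability of being nonblank is at most $e^{-n}$. These are box variables, and we may take $K\ge120$.

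A shape of size $n$ has its shadow within distance $40n$ of its anchor. The view of $z$ therefore contains every proposal $C$ whose shadow contains $z$, and there are finitely many of these.

To determine $N$ on $C^+$, we need only $C$ and the higher-ranked proposals whose 40-neighborhoods meet $C^+$. Such a proposal has size $n'\ge n=|C|$. Its anchor is within

$$80n+40n'\le120n'$$

of $z$, so it also belongs to the view. The view consequently determines whether $C$ is accepted, and it determines $U$ on $C^+$.

Finally, let $|y-z|\le40$. Any proposal of size $n'$ that supplies a value at $(y,0)$ has its anchor within $40n'+40$ of $z$. All these proposals are in the view, as is the default value $W_{y,0}$. Hence the view determines $U_{(y,0)}$.

The entire record is therefore a function of $\mathcal V_z$, and this function is the same for every $z$. ∎

## REFERENCES

[1] Q. R. Razlighi, N. Kehtarnavaz, and A. Nosratinia, "Computation of image spatial entropy using quadrilateral Markov random field," *IEEE Trans. Image Process.*, vol. 18, 2009.

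[2] K. Abend, T. J. Harley, and L. N. Kanal, "Classification of binary random patterns," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[3] D. K. Pickard, "Unilateral Markov fields," *Adv. Appl. Probab.*, vol. 12, 1980.

[4] J. Goutsias, "Mutually compatible Gibbs random fields," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] T. Arak and D. Surgailis, "Markov fields with polygonal realizations," *Probab. Theory Relat. Fields*, vol. 80, 1989.

[6] M. N. M. van Lieshout, "Discrete multi-colour random mosaics with an application to network extraction," arXiv:1204.2664.

[7] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[8] J. van den Berg and J. E. Steif, "On the existence and nonexistence of finitary codings for a class of random fields," *Ann. Probab.*, vol. 27, 1999.

[9] O. Häggström and J. E. Steif, "Propp–Wilson algorithms and finitary codings for high noise Markov random fields," *Combin. Probab. Comput.*, vol. 9, 2000.

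[10] Y. Spinka, "Finitary codings for spatial mixing Markov random fields," *Ann. Probab.*, vol. 48, 2020; arXiv:1803.10578.

[11] M. P. Forsström, N. Gantert, and J. E. Steif, "Poisson representable processes," arXiv:2401.13412.

[12] F. Martinelli, E. Olivieri, and R. H. Schonmann, "For 2-D lattice spin systems weak mixing implies strong mixing," *Commun. Math. Phys.*, vol. 165, 1994.

[13] G. Matheron, "Modèle séquentiel de partition aléatoire," Tech. Rep., Centre de Morphologie Mathématique, 1968.

[14] K. Anand and M. Jerrum, "Perfect sampling in infinite spin systems via strong spatial mixing," *SIAM J. Comput.*, vol. 51, 2022.

[15] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[16] J. Beck, "An algorithmic approach to the Lovász local lemma. I," *Random Struct. Algorithms*, vol. 2, 1991.

[17] V. Beffara and H. Duminil-Copin, "The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$," *Probab. Theory Relat. Fields*, vol. 153, 2012.

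[18] H. Duminil-Copin, A. Raoufi, and V. Tassion, "Sharp phase transition for the random-cluster and Potts models via decision trees," *Ann. Math.*, vol. 189, 2019.

[19] L. Coquille, H. Duminil-Copin, D. Ioffe, and Y. Velenik, "On the Gibbs states of the noncritical Potts model on $\mathbb Z^2$," *Probab. Theory Relat. Fields*, vol. 158, 2014.

[20] G. Grimmett, *The Random-Cluster Model*. Springer, 2006.

[21] R. H. Schonmann and S. B. Shlosman, "Complete analyticity for 2D Ising completed," *Commun. Math. Phys.*, vol. 170, 1995.

[22] T. T. Wu, "Theory of Toeplitz determinants and the spin correlations of the two-dimensional Ising model. I," *Phys. Rev.*, vol. 149, 1966.

[23] B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model*. Harvard Univ. Press, 1973.

[24] J. L. Lebowitz, "GHS and other inequalities," *Commun. Math. Phys.*, vol. 35, 1974.

[25] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.
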